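\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mcl}{M_{\mathrm{cl}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Hautus test for monotone control systems]{A Hautus test for the stabilization of monotone control systems with input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Preuster, Gernandt and Schaller showed that projected damping injection stabilizes a maximal monotone system with bounded input operator if the equilibrium input is interior to the constraint set and the closed loop has a detectability-like property. We give a necessary and sufficient Hautus test for the open loop. It allows any closed convex constraint set containing the equilibrium input and needs no compact resolvent. It is valid under two assumptions: a set of critical frequencies, defined locally at the target, is countable, and either a Palais--Smale or a quasi-symmetry condition holds. Neither assumption can be dropped. For interior equilibrium inputs, and without these two assumptions, we show that the feedback stabilizes exactly when the open loop is $L^2$-detectable. As applications we treat Maxwell's equations and a wave equation on the whole space under pointwise input bounds.
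\end{abstract}

\maketitle

\section{Introduction}
\noindent A maximal monotone operator on a Hilbert space generates a semigroup of contractions, so each of its equilibria is Lyapunov stable. Strong convergence of trajectories is harder to decide. For nonlinear semigroups it is usually derived from compactness of the resolvent \cite{DS} or from a coercivity-type condition \cite{Pazy}. For linear semigroups there is a third route. By the theorem of Arendt, Batty, Lyubich and V\~u \cite{AB,LV}, if the spectrum meets the imaginary axis in a countable set, it suffices to rule out imaginary eigenvalues.

In control theory the question arises for damping injection. Consider
\[
\dot x(t)\in -M(x(t))+Bu(t),\qquad y(t)=B^*x(t),
\]
with $M$ maximal monotone, $B$ bounded and $u(t)$ confined to a closed convex set $F$. Given a controlled equilibrium $(x^\star,u^\star)$, Preuster, Gernandt and Schaller \cite{PGS} study the feedback
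\[
u=P_F\bigl(u^\star-B^*(x-x^\star)\bigr).
\]
Their main result \cite[Theorem~3.7]{PGS} gives global asymptotic stability if $u^\star\in\operatorname{int}F$ and the closed loop has the \emph{vanishing output vanishing state} (VOVS) property. The first hypothesis excludes pointwise bounds on distributed controls, since such bounds define sets with empty interior in $L^2$. The second concerns the asymptotics of the very system under investigation. For nonlinear $M$, deducing it from open-loop detectability is posed as an open problem in \cite[Section~3.2]{PGS}.

More is known for linear plants. The countable spectrum theorem was applied to unconstrained damping in \cite{BV}, and saturated damping was studied in \cite{Sl,LS,CZ}, among other works. Hastir and Paunonen \cite{HP} transfer strong stability from linear to monotone feedback without compactness. Their coercivity condition on the feedback again excludes pointwise bounds in $L^2$. The estimates in \cite{MCP,Marx} start from exponential or polynomial stability of the linear loop. Unlike us, \cite{HP,Marx} allow unbounded input operators.

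Our main contribution is a countable spectrum theorem for nonlinear $M$ and any closed convex $F\ni u^\star$. We define a set $\Sigma\subset\R$ of critical frequencies from $B$, $F$ and the graph of $M$ near $x^\star$. Assume that $\Sigma$ is countable, and that either a Palais--Smale condition holds (as it does if $0\notin\Sigma$) or the data are quasi-symmetric. Theorem~\ref{thm:main} then shows that all closed-loop trajectories are relatively compact, and that the feedback stabilizes \emph{if and only if} it reacts to every nontrivial equilibrium and harmonic oscillation of the open loop. The set $\Sigma$ is empty if $M$ has compact resolvent. For smooth semilinear $M$ it is controlled by the spectrum of the linearization, which gives a global linearization principle (Corollary~\ref{cor:lin}).

We complement this by Theorem~\ref{thm:int}, which needs no spectral assumption and contains the theorem of \cite{PGS}: for $u^\star\in\operatorname{int}F$, stabilization is equivalent to $L^2$-detectability of the open loop. As for the open problem, output-to-state stability of the open loop implies the VOVS property of the closed loop, while the VOVS property of the open loop does not.

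Our method draws on nonlinear ergodic theory. Limits of correlations of a trajectory were used by Baillon \cite{Ba76} for odd semigroups, and relaxed oddness conditions like ours go back to Bruck \cite{Bruck} and Gripenberg \cite{Gr}. Under such conditions trajectories have good ergodic properties \cite{RS}, which is what Tauberian theorems for countable spectra require \cite[Chapter~4]{ABHN}. Two steps appear to be new. First, the continuous spectrum of a trajectory can be located from the graph of the nonlinear operator near the target (Lemma~\ref{lem:cont}). Second, in the absence of symmetry, a condition at the single frequency zero makes a trajectory with discrete spectrum relatively compact (Lemma~\ref{lem:comp}).

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:stab} contains the main result and the discussion of detectability. Applications and counterexamples follow in Section~\ref{sec:ex}.

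\section{Notation and preliminaries}\label{sec:prelim}
\noindent Let $X$ and $U$ be real Hilbert spaces. Linear operators are extended to the complexification $X_\C$ without change of notation. Monotone operators may be set-valued and are identified with their graphs.

We use the following facts from \cite[Chapters~II and~III]{Brezis} about a maximal monotone operator $M$. Its graph is closed, $I+M$ is onto, and its sum with a continuous monotone map $X\to X$ is maximal monotone. For $f\in L^1_{\rm loc}([0,\infty);X)$ and $x_0\in\overline{D(M)}$, the problem $\dot x+M(x)\ni f$, $x(0)=x_0$, has a unique weak solution. Solutions $x,z$ with right-hand sides $f,g$ satisfy
\begin{align}
\tfrac12\|x(t)-z(t)\|^2&\le\tfrac12\|x(0)-z(0)\|^2+\int_0^t\ip{f-g}{x-z}\dd s,\label{eq:en}\\
\|x(t)-z(t)\|&\le\|x(0)-z(0)\|+\int_0^t\|f-g\|\dd s.\label{eq:L1}
\end{align}
For $f=0$ they form a contraction semigroup whose fixed points are the zeros of $M$. If moreover $x_0\in D(M)$, then $x$ is Lipschitz on $[0,\infty)$ and satisfies the inclusion almost everywhere.

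Let $F\subset U$ be closed and convex with $0\in F$. The projection $P_F$ is monotone and nonexpansive. For $w\in U$ and $f\in F$,
\begin{align}
\ip{w-P_Fw}{f-P_Fw}&\le0,\label{eq:vi}\\
\ip fw-\tfrac12\|f\|^2&\le\ip{P_Fw}{w},\label{eq:near}
\end{align}
where \eqref{eq:near} follows by expanding $\|w-P_Fw\|^2\le\|w-f\|^2$. We have $P_Fw=0$ exactly when $w$ lies in the normal cone
$N_F=\{w:\ip wf\le0\text{ for all }f\in F\}$.

We write $\hat f(\omega)=\int f(s)e^{i\omega s}\dd s$, and likewise for measures. By Bochner's theorem, a continuous positive definite function on $\R$ is the transform of a unique finite positive measure. By Wiener's theorem, $\frac1{2L}\int_{-L}^L|\hat\nu|^2\dd s\to0$ as $L\to\infty$ if the finite measure $\nu$ has no atoms. See \cite[Chapter~VI]{Katz} for these results and for almost periodic functions.

\section{Stabilization under convex input constraints}\label{sec:stab}
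\noindent Let $M$ be maximal monotone on $X$, let $B\in L(U,X)$, and let $F\subset U$ be closed and convex. Fix $(x^\star,u^\star)$ with $u^\star\in F$ and $Bu^\star\in M(x^\star)$. Replacing $M$ by $M(x^\star+\cdot)-Bu^\star$ and $F$ by $F-u^\star$, we assume from now on that
\[
x^\star=0,\qquad u^\star=0,\qquad 0\in M(0),\qquad 0\in F.
\]
The \emph{open loop} is
\begin{equation}\label{eq:ol}
\dot x\in-M(x)+Bu,\qquad y=B^*x.
\end{equation}
Its solutions with $u=0$ are called \emph{free}. The feedback and the closed-loop operator are
\[
\kappa(x)=P_F(-B^*x),\qquad \Mcl=M-B\kappa .
\]
As in \cite[Lemma~3.2]{PGS}, $-B\kappa$ is monotone and Lipschitz, so $\Mcl$ is maximal monotone with domain $D(M)$. The trajectories of its semigroup solve \eqref{eq:ol} with $u=\kappa(x)$. Put $d(x)=\ip{\kappa(x)}{-B^*x}$. If $\xi\in M(x)$ and $\eta=\xi-B\kappa(x)$, then monotonicity and \eqref{eq:vi} give
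\begin{equation}\label{eq:diss}
\ip\eta x=\ip\xi x+d(x),\qquad \ip\xi x\ge0,\qquad d(x)\ge\|\kappa(x)\|^2.
\end{equation}

\medskip
\textbf{Problem formulation.} We say that $\kappa$ \emph{stabilizes} if every closed-loop trajectory starting in $\overline{D(M)}$ tends to $0$ in norm. By contractivity, this is global asymptotic stability. We want to characterize it in terms of $(M,B,F)$.
\medskip

The evident obstructions are free motions to which the feedback does not react.

\begin{defn}
A \emph{hidden equilibrium} is a point $p$ with $0\in M(p)$ and $-B^*p\in N_F$. A \emph{hidden oscillation with centre $p\in X$} is a function
\[
z(t)=p+\re(e^{i\omega t}a),\qquad \omega>0,\quad a\in X_\C\setminus\{0\},
\]
such that $-\dot z(t)\in M(z(t))$ and $-B^*z(t)\in N_F$ for all $t$. The triple $(M,B,F)$ \emph{passes the Hautus test} if $0$ is the only hidden equilibrium and there is no hidden oscillation with centre $0$.
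\end{defn}

For centre $0$, the condition on $B^*z$ says that $B^*a\perp F$. For linear $M$ the test is thus an eigenvector condition of the kind introduced by Brammer \cite{Brammer} for constrained controllability.

The next definition provides a substitute for the essential spectrum on the imaginary axis. Measures of noncompactness are used in a similar spirit in the nonlinear spectral theory of \cite{FMV}.

\begin{defn}\label{def:sigma}
A bounded sequence $(x_n,\xi_n)\in M$ is \emph{silent} if $\ip{\xi_n}{x_n}\to0$ and $\kappa(x_n)\to0$. A number $\omega\in\R$ is a \emph{critical frequency} if for each $\eps>0$ there are four silent sequences $(x_n^j,\xi_n^j)$, $j=1,\dots,4$, with $\|x_n^j\|\le\eps$, such that
\[
z_n=x_n^1-x_n^2+i(x_n^3-x_n^4),\qquad \zeta_n=\xi_n^1-\xi_n^2+i(\xi_n^3-\xi_n^4)
\]
satisfy
\begin{equation}\label{eq:sigma}
\sup_n\|\zeta_n+i\omega z_n\|<\eps\inf_{k\ne n}\|z_k-z_n\|.
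\end{equation}
The set of critical frequencies is denoted by $\Sigma$.
\end{defn}

Proposition~\ref{prop:crit} gives simple ways to bound $\Sigma$. We shall also need one of the following two conditions.
\begin{itemize}
\item[(PS)] There is $r>0$ such that $(x_n)$ has a convergent subsequence whenever $(x_n,\xi_n)\in M$, $\|x_n\|\le r$, $\xi_n\to0$ and $\kappa(x_n)\to0$.
\item[(QS)] There are $\lambda,C>0$ such that $-\lambda f\in F$ for all $f\in F$ with $\|f\|\le1$, and
\[
\ip\xi{x'}+\ip{\xi'}x\ge-C\bigl(\ip\xi x+\ip{\xi'}{x'}\bigr)\qquad\text{for all }(x,\xi),(x',\xi')\in M.
\]
\end{itemize}
The inequality in (QS) holds with $C=1$ if $M$ is odd, in particular if it is linear. The condition on $F$ holds if $0\in\operatorname{int}F$, and also for pointwise bounds $a\le u\le b$ with constants $a<0<b$.

\subsection{Main result: A nonlinear Hautus test}
\noindent In the next four lemmas, $x$ is a fixed closed-loop trajectory with $x_0\in D(M)$. We first attach a measure to it. For $s\ge0$ the function $t\mapsto\|x(t+s)-x(t)\|^2$ is nonincreasing. Denote its limit by $\psi(s)$ and set $\psi(-s)=\psi(s)$. For a zero $p$ of $\Mcl$, put
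\[
c_p=\lim_{t\to\infty}\|x(t)-p\|,\qquad \delta_p(T)=\|x(T)-p\|^2-c_p^2,\qquad \gamma_p=c_p^2-\tfrac12\psi .
\]
Then $\delta_p(T)$ decreases to $0$. By polarization, $\gamma_p(s)=\lim_{t\to\infty}\ip{x(t+s)-p}{x(t)-p}$ and
\begin{equation}\label{eq:one}
\ip{x(t)-p}{x(t')-p}\le\gamma_p(t-t')+\delta_p(T)\qquad\text{for }t,t'\ge T.
\end{equation}
Thus $\gamma_p$ is even, Lipschitz and positive definite, so $\gamma_p=\hat\mu_p$ for a symmetric finite positive measure $\mu_p$. We write $\mu=\mu_0$. Since $\gamma_p-\gamma_0$ is constant, $\mu_p=\mu$ on $\R\setminus\{0\}$, and
\begin{equation}\label{eq:atom}
\mu_p(\{0\})=c_p^2-\mu(\R\setminus\{0\}).
\end{equation}
As $x$ is Lipschitz, $2\int(1-\cos\omega s)\dd\mu=\psi(s)=O(s^2)$. Fatou's lemma gives $\int\omega^2\dd\mu<\infty$.

For $f\in C_c^\infty(\R;\C)$ and large $t$, let $x_f(t)=\int f(s)x(t+s)\dd s$. By dominated convergence,
\begin{equation}\label{eq:pl}
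\lim_{t\to\infty}\ip{x_f(t)}{x_h(t)}=\iint f(s)\overline{h(s')}\gamma_0(s-s')\dd s\dd s'=\int\hat f\,\overline{\hat h}\dd\mu .
\end{equation}

Although $M$ is nonlinear, positive averages of the trajectory approach its graph. The argument is the one behind the transportation formula for enlargements of monotone operators \cite{BSS}.

\begin{lem}\label{lem:av}
Let $0\le f\in C_c^\infty(\R)$ with $\int f\le1$. There are $(v(t),\xi(t))\in M$ such that, as $t\to\infty$,
\[
v(t)-x_f(t)\to0,\quad \xi(t)-x_{f'}(t)\to0,\quad \ip{\xi(t)}{v(t)}\to0,\quad \kappa(v(t))\to0.
\]
\end{lem}
\begin{proof}
For each large $t$ choose $(v,\eta)\in\Mcl$ with $v+\eta=x_f+x_{f'}$, where we suppress the argument $t$. Integrate the inequality $\ip{-\dot x(t+s)-\eta}{x(t+s)-v}\ge0$ against $f(s)$, and add $(1-\int f)\ip\eta v\ge0$. Since $-\int f(s)\dot x(t+s)\dd s=x_{f'}$, we get
\[
\ip{x_{f'}-\eta}{x_f-v}\ge\ip{x_{f'}}{x_f}-e(t),\qquad
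e(t)=\int f(s)\ip{-\dot x(t+s)}{x(t+s)}\dd s .
\]
The left-hand side is $-\|x_f-v\|^2$. The function $\ip{-\dot x}{x}$ is nonnegative and integrable, so $e(t)\to0$. By \eqref{eq:pl}, the real numbers $\ip{x_{f'}}{x_f}$ tend to $-i\int\omega|\hat f|^2\dd\mu$, which must therefore be $0$. Hence $v-x_f\to0$, $\eta-x_{f'}\to0$ and $\ip\eta v\to0$. Set $\xi=\eta+B\kappa(v)$ and use \eqref{eq:diss}.
\end{proof}

This allows us to locate the continuous (that is, nonatomic) part $\mu^{\rm c}$ of $\mu$.

\begin{lem}\label{lem:cont}
The support of $\mu^{\rm c}$ is contained in $\Sigma$.
\end{lem}
\begin{proof}
Let $\omega_0\in\operatorname{supp}\mu^{\rm c}$ and $\eps>0$. The transforms $\hat h$ of functions $h\in C_c^\infty(\R;\C)$ are dense in $L^2((1+\omega^2)\mu)$. Indeed, if $q$ is orthogonal to all of them, the finite measure $\bar q(1+\omega^2)\mu$ has zero Fourier transform. We approximate the indicator function of the interval $(\omega_0-\eps/4,\omega_0+\eps/4)$ with the atoms of $\mu$ removed. This gives $h$ such that
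\begin{equation}\label{eq:h}
\int|\omega-\omega_0|^2|\hat h|^2\dd\mu<\Bigl(\frac{\eps m}4\Bigr)^2,
\qquad\text{where }\nu=|\hat h|^2\mu^{\rm c},\quad m=\nu(\R)^{1/2}>0.
\end{equation}
Write $h=f_1-f_2+i(f_3-f_4)$ with $0\le f_j\in C_c^\infty(\R)$. Since \eqref{eq:h} is homogeneous in $h$, we may assume that $\int f_j\le1$ and $\|x_0\|\int f_j<\eps$. By \eqref{eq:pl} and \eqref{eq:h},
\begin{equation}\label{eq:err}
\lim_{t\to\infty}\|x_{h'}(t)+i\omega_0x_h(t)\|<\eps m/4.
\end{equation}

By Wiener's theorem, $\{s:|\hat\nu(s)|\ge m^2/2\}$ has density zero, and so does every finite union of its translates. We can thus choose $s_1<s_2<\cdots$ inductively with $|\hat\nu(s_k-s_j)|<m^2/2$ for $j<k$. Then
\[
\lim_{t\to\infty}\|x_h(t+s_k)-x_h(t+s_j)\|^2=\int|e^{i\omega s_k}-e^{i\omega s_j}|^2|\hat h|^2\dd\mu
\ge2m^2-2|\hat\nu(s_k-s_j)|>m^2.
\]
So every tail $\{x_h(t):t\ge T\}$ contains arbitrarily large finite sets with mutual distances greater than $m$. It cannot be covered by finitely many closed balls of radius $m/2$. Consequently there are $t_n\to\infty$ with $\|x_h(t_n)-x_h(t_k)\|>m/2$ for $n\ne k$.

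Apply Lemma~\ref{lem:av} to $f_1,\dots,f_4$ at the times $t_n$. We obtain four silent sequences with $z_n-x_h(t_n)\to0$ and $\zeta_n-x_{h'}(t_n)\to0$. After discarding finitely many terms, we have $\|x_n^j\|\le\eps$, $\|z_n-z_k\|\ge m/3$ for $n\neq k$, and $\|\zeta_n+i\omega_0z_n\|\le\eps m/4$ by \eqref{eq:err}. This proves \eqref{eq:sigma}.
\end{proof}

The limit defining $\psi(s)$ need not be uniform in $s$, so an atomic measure $\mu$ does not by itself give compactness. The next proof shows that uniformity in the mean is enough, and that either of our two conditions provides it.

\begin{lem}\label{lem:comp}
If $\mu$ is purely atomic and {\rm(PS)} or {\rm(QS)} holds, then $x$ has relatively compact range.
\end{lem}
\begin{proof}
For $s\ge0$ let $D_T(s)=\|x(T+s)-x(T)\|^2-\psi(s)\ge0$. We first show that
\begin{equation}\label{eq:mean}
\lim_{T\to\infty}\ \limsup_{L\to\infty}\ \sup_{a\ge0}\frac1L\int_a^{a+L}D_T(s)\dd s=0.
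\end{equation}

\emph{Step 1: {\rm(QS)} implies \eqref{eq:mean}.} Put $\theta=\lambda/\max\{1,\|B\|\|x_0\|\}$. Let $v,v'$ have norm at most $\|x_0\|$, and put $u=\kappa(v)$, $u'=\kappa(v')$. Then $-\theta u\in F$. Using \eqref{eq:vi} with $w=-B^*v'$ and $f=-\theta u$, and then \eqref{eq:diss}, we get
\[
\ip{u}{B^*v'}\le\theta^{-1}d(v')+\|u\|\|u'\|\le\theta^{-1}d(v')+\tfrac12\bigl(d(v)+d(v')\bigr).
\]
Combine this, the same bound with $v$ and $v'$ exchanged, and the inequality in (QS). With $C_1=1+\max\{C,1+\theta^{-1}\}$ we obtain
\[
\ip{\eta-\eta'}{v-v'}\le C_1\bigl(\ip\eta v+\ip{\eta'}{v'}\bigr)\qquad\text{for }\eta\in\Mcl(v),\ \eta'\in\Mcl(v').
\]
Take $(v,\eta)=(x(t+s),-\dot x(t+s))$ and $(v',\eta')=(x(t),-\dot x(t))$, and integrate over $t\ge T$. The result is $D_T(s)\le2C_1\delta_0(T)$.

\emph{Step 2: under {\rm(PS)} there is a zero $p$ of $\Mcl$ with $\mu_p(\{0\})=0$.} Fix $0\le g\in C_c^\infty(0,1)$ with $\int g=1$, and put $g_n(s)=g(s/n)/n$. Then $|\hat g_n|\le1$, $\hat g_n\to\mathbf 1_{\{0\}}$ pointwise, and $\sup_t\|x_{g_n'}(t)\|\to0$. The quantity
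\[
V_n(t)=\int g_n(s)\|x(t+s)-q\|^2\dd s-\|x_{g_n}(t)-q\|^2
\]
does not depend on $q\in X$. Taking $q=0$ shows that it tends to $\int(1-|\hat g_n|^2)\dd\mu$ as $t\to\infty$.

Fix $\theta\in(0,1]$ with $\theta\|x_0\|<r$. Choose $t_n$ so large that $V_n(t_n)$ is within $1/n$ of this limit and that, for both $f=g_n$ and $f=\theta g_n$, the four errors in Lemma~\ref{lem:av} are at most $1/n$ at $t_n$. Condition (PS) applies to the pairs belonging to $\theta g_n$. Hence $x_{g_n}(t_n)$ converges along a subsequence to some $p$. The pairs belonging to $g_n$ and closedness of $M$ give $0\in M(p)$ and $\kappa(p)=0$. So $p$ is a zero of $\Mcl$, and along the subsequence
\[
c_p^2\le\int g_n(s)\|x(t_n+s)-p\|^2\dd s=V_n(t_n)+\|x_{g_n}(t_n)-p\|^2\to\mu(\R\setminus\{0\}).
\]
By \eqref{eq:atom}, $\mu_p(\{0\})=0$.

\emph{Step 3: {\rm(PS)} implies \eqref{eq:mean}.} Take $p$ from Step~2. As $L\to\infty$, dominated convergence in $\gamma_p=\hat\mu_p$ gives
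\[
\sup_{a\geq0}\Bigl|\frac1L\int_a^{a+L}\gamma_p(s)\dd s\Bigr|\to0,\qquad
\Gamma_L:=\frac1{L^2}\int_0^L\!\!\int_0^L\gamma_p(s-s')\dd s\dd s'\to0.
\]
By \eqref{eq:one}, for every $a\ge0$,
\[
\Bigl\|\frac1L\int_a^{a+L}(x(T+s)-p)\dd s\Bigr\|^2\le\Gamma_L+\delta_p(T).
\]
Expanding the square in $D_T$ yields
\[
D_T(s)\le2\delta_p(T)+2\gamma_p(s)-2\ip{x(T)-p}{x(T+s)-p}.
\]
The upper limit in \eqref{eq:mean} is therefore at most $2\delta_p(T)+2\|x_0-p\|\delta_p(T)^{1/2}$, which tends to $0$.

\emph{Step 4: compactness.} Let $\eps>0$. Since $\mu$ is atomic, $\psi$ is almost periodic, and $\psi(0)=0$. By relative density of the almost periods and uniform continuity, there is $\rho>0$ such that $\{\psi<\eps\}$ occupies at least the fraction $\rho$ of every sufficiently long interval. By \eqref{eq:mean}, we can choose $T$ and such a length $L$ so that $D_T$ has mean less than $\rho\eps$ on every interval $[a,a+L]$ with $a\ge0$. As $D_T\ge0$, each of these intervals contains a point $s$ with both $\psi(s)<\eps$ and $D_T(s)<\eps$.

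Given $t\ge T+L$, choose such an $s$ in $[t-T-L,t-T]$. Then $t-s\in[T,T+L]$, and by contractivity
\[
\|x(t)-x(t-s)\|^2\le\|x(T+s)-x(T)\|^2<2\eps .
\]
The range of $x$ thus lies within $\sqrt{2\eps}$ of the compact set $x([0,T+L])$. Hence it is totally bounded.
\end{proof}

It remains to turn the atoms of $\mu$ into hidden motions.

\begin{lem}\label{lem:atoms}
Let $x$ have relatively compact range. Then there is a hidden equilibrium of norm $\mu(\{0\})^{1/2}$. If $\mu$ has an atom $\omega_0>0$, there is also a hidden oscillation whose centre has norm $\frac12\mu(\{0\})^{1/2}$.
\end{lem}
\begin{proof}
The set $M_0=\{(v,\xi)\in M:\kappa(v)=0\}$ is closed. Fix any $\omega_0>0$, take $g_n$ as above, and put
\[
h_n(s)=g_n(s)e^{-i\omega_0s},\qquad f_{n,\theta}=\tfrac12\bigl(g_n+\re(e^{i\theta}h_n)\bigr),\quad\theta\in\R .
\]
Then $0\le f_{n,\theta}\le g_n$. The closed absolutely convex hull $K$ of the range of $x$ is compact. So for fixed $n$, along some sequence $t\to\infty$, the functions $x_{g_n},x_{g_n'},x_{h_n},x_{h_n'}$ have limits $p_n,q_n,a_n,b_n$. Lemma~\ref{lem:av} gives $(p_n,q_n)\in M_0$ and
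\[
\tfrac12\bigl(p_n+\re(e^{i\theta}a_n),\ q_n+\re(e^{i\theta}b_n)\bigr)\in M_0\qquad\text{for all }\theta.
\]
Since $\|g_n'\|_{L^1}\to0$, we have $q_n\to0$ and $b_n+i\omega_0a_n\to0$. Also $p_n\in K$ and $a_n\in K+iK$, so $p_n\to p$ and $a_n\to a$ along a subsequence. By \eqref{eq:pl}, $\|p\|^2=\mu(\{0\})$ and $\|a\|^2=\mu(\{\omega_0\})$. In the limit, $(p,0)\in M_0$, and $z(t)=\frac12(p+\re(e^{i\omega_0t}a))$ satisfies $(z(t),-\dot z(t))\in M_0$ for all $t$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $M$ be maximal monotone with $0\in M(0)$, let $B\in L(U,X)$, and let $F\subset U$ be closed and convex with $0\in F$. Assume that $\Sigma$ is at most countable and that {\rm(PS)} or {\rm(QS)} holds. Then:
\begin{itemize}
\item[(a)] Every closed-loop trajectory has relatively compact range.
\item[(b)] All closed-loop trajectories converge in norm if and only if there is no hidden oscillation. The limits are hidden equilibria.
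\item[(c)] The feedback $\kappa$ stabilizes if and only if $(M,B,F)$ passes the Hautus test.
\end{itemize}
\end{thm}
\begin{proof}
Hidden equilibria and hidden oscillations are closed-loop trajectories. This gives necessity in (b) and (c). For the rest it suffices to treat $x_0\in D(M)$, because every trajectory is a uniform limit on $[0,\infty)$ of such trajectories.

By Lemma~\ref{lem:cont}, the nonatomic measure $\mu^{\rm c}$ has countable support, so it vanishes. Lemma~\ref{lem:comp} gives (a).

Suppose there is no hidden oscillation. By Lemma~\ref{lem:atoms} and symmetry, $\mu$ is concentrated at $0$, so $\psi=0$. Any cluster point $q$ of $x(t)$ as $t\to\infty$ is then a fixed point of the semigroup. Since $\|x(t)-q\|$ is nonincreasing, $x(t)\to q$. By \eqref{eq:diss}, every zero of $\Mcl$ is a hidden equilibrium. This proves (b).

Suppose the Hautus test is passed. The first assertion of Lemma~\ref{lem:atoms} gives $\mu(\{0\})=0$. Any other atom would then produce a hidden oscillation with centre $0$. Hence $\lim_{t\to\infty}\|x(t)\|^2=\mu(\R)=0$.
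\end{proof}

The assumptions can be checked as follows. Recall that $R$ is \emph{strictly differentiable} at $0$ if there is $R'(0)\in L(X,X)$ with $\|R(v)-R(v')-R'(0)(v-v')\|=o(\|v-v'\|)$ as $v,v'\to0$.

\begin{prop}\label{prop:crit}
\leavevmode
\begin{itemize}
\item[(a)] If $0\notin\Sigma$, then {\rm(PS)} holds.
\item[(b)] If $(I+M)^{-1}$ maps bounded sets to relatively compact sets, then $\Sigma=\emptyset$.
\item[(c)] Let $M=A+R$, with $A$ linear and maximal monotone, and $R:X\to X$ continuous and monotone with $R(0)=0$. Assume either that $R$ is strictly differentiable at $0$, and put $A_0=A+R'(0)$, or that $\|R(v)\|^2\le C\ip{R(v)}v$ for all $v$, and put $A_0=A$. Then for each $\omega\in\Sigma$ there are unit vectors $e_k\in D(A)_\C$ with $(A_0+i\omega)e_k\to0$. If $B^*x_n\to0$ along every silent sequence, one can also arrange that $B^*e_k\to0$.
\end{itemize}
\end{prop}
\begin{proof}
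(a) If (PS) fails, then for each $\eps>0$ there is a silent sequence with $\|x_n\|\le\eps$, $\xi_n\to0$ and no convergent subsequence of $(x_n)$. Pass to a subsequence with $\inf_{k\ne n}\|x_k-x_n\|>0$. A tail of it, together with three zero sequences, satisfies \eqref{eq:sigma} for $\omega=0$.

(b) Since $x_n^j=(I+M)^{-1}(x_n^j+\xi_n^j)$, the infimum in \eqref{eq:sigma} is always zero.

(c) Fix $\eps$ and let $m>0$ be the infimum in \eqref{eq:sigma}. For all but at most one $n$ we have $\|z_n\|\ge m/2$, and so $\|\zeta_n+i\omega z_n\|\le2\eps\|z_n\|$. In the first case, $\|\zeta_n-A_0z_n\|\le\alpha(\eps)\|z_n\|$, where $\alpha(\eps)\to0$ as $\eps\to0$. In the second case, $\|R(x_n^j)\|^2\le C\ip{\xi_n^j}{x_n^j}\to0$, so $\zeta_n-A_0z_n\to0$. Under the additional hypothesis, $B^*z_n\to0$. Now take $\eps=1/k$ and $e_k=z_n/\|z_n\|$ with $n$ large.
\end{proof}

In particular, global stability can be deduced from a linearization, with no exponential decay required and with $0$ allowed on the boundary of $F$.

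\begin{cor}\label{cor:lin}
Let $M=A+R$ be as in Proposition~\ref{prop:crit}{\rm(c)}, with $R$ strictly differentiable at $0$ and $A_0=A+R'(0)$. Assume that $\sigma(A_0)\cap i\R$ is at most countable, and that $0\notin\sigma(A_0)$ or {\rm(QS)} holds. If $(A_0,B,F)$ passes the Hautus test, then $\kappa$ stabilizes the nonlinear system. For $R=0$ the converse holds too.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} applies by Proposition~\ref{prop:crit}. Let $z$ be a hidden equilibrium or oscillation for $M$. It suffices to show that it is one for $A_0$. The function $\|z\|$ is periodic and nonincreasing, so $\xi=-\dot z$ satisfies $\ip\xi z=0$. For $0<\theta\le1$ and $(v,\eta)\in M$,
\[
\ip{\theta\xi-\eta}{\theta z-v}=\theta\ip{\xi-\eta}{z-v}+(1-\theta)\ip\eta v\ge0.
\]
By maximality, $\theta\xi=\theta Az+R(\theta z)$. Divide by $\theta$ and let $\theta\to0$ to get $\xi=A_0z$.
\end{proof}

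\subsection{Open-loop detectability and the VOVS property}
\noindent Following \cite{PGS}, the closed loop has the \emph{VOVS property} if each of its trajectories with $B^*x(t)\to0$ tends to $0$. For the open loop, the same is required of the free solutions. We call the open loop \emph{$L^2$-detectable} if every solution of \eqref{eq:ol} with $u,y\in L^2(0,\infty;U)$ tends to $0$. Here $u$ is not constrained, so this notion does not involve $F$.

\begin{thm}\label{thm:int}
If $0\in\operatorname{int}F$, the following are equivalent:
\begin{itemize}
\item[(i)] the feedback $\kappa$ stabilizes;
\item[(ii)] the closed loop has the VOVS property;
\item[(iii)] the open loop is $L^2$-detectable.
\end{itemize}
In particular, $\kappa$ stabilizes if and only if the unconstrained feedback $u=-y$ does.
\end{thm}
\begin{proof}
Given $\rho>0$, choose $\theta\in(0,1]$ such that $-\theta B^*v\in F$ whenever $\|v\|\le\rho$. For such $v$, \eqref{eq:near} gives $d(v)\ge\frac\theta2\|B^*v\|^2$. By \eqref{eq:en}, closed-loop trajectories with $\|x_0\|\le\rho$ therefore satisfy
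\begin{equation}\label{eq:L2}
\|u\|_{L^2}\le\|y\|_{L^2}\le K_\rho:=\rho\,\theta^{-1/2}.
\end{equation}
So (iii) implies (i). By contractivity $y$ is uniformly continuous, so \eqref{eq:L2} also gives $y(t)\to0$. Hence (i) and (ii) are equivalent.

Assume (i), and let $z$ solve \eqref{eq:ol} with input $v\in L^2$ and output $w\in L^2$. By \eqref{eq:en}, $\|z\|$ is bounded, say by $\rho$. Let $x$ be the closed-loop trajectory on $[T,\infty)$ with $x(T)=z(T)$. Since $\ip uy\le0$, \eqref{eq:en} and \eqref{eq:L2} give
\[
\tfrac12\|x(t)-z(t)\|^2\le\int_T^t\ip{u-v}{y-w}\dd s\le K_\rho(\|v\|+\|w\|)+\|v\|\|w\|,
\]
with the norms on the right taken in $L^2(T,\infty;U)$. Letting $t\to\infty$ and then $T\to\infty$ shows that $z(t)\to0$.
\end{proof}

For linear systems, \cite[Section~3.2]{PGS} uses exponential detectability through the output-to-state stability estimate that it implies. Such an estimate for the free system also suffices for nonlinear $M$. Subsection~\ref{ss:zeno} shows that it cannot be weakened to the VOVS property.

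\begin{prop}
Assume there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ such that all free solutions satisfy
\[
\|z(t)\|\le\beta(\|z(0)\|,t)+\chi\Bigl(\max_{s\in[0,t]}\|B^*z(s)\|\Bigr),\qquad t\ge0.
\]
Then the closed loop has the VOVS property. If also $0\in\operatorname{int}F$, then $\kappa$ stabilizes.
\end{prop}
\begin{proof}
Let $x$ be a closed-loop trajectory with $y(t)\to0$. Then $u(t)\to0$. Fix $L>0$, and let $z_t$ be the free solution with $z_t(0)=x(t)$. By \eqref{eq:L1}, $\max_{s\in[0,L]}\|z_t(s)-x(t+s)\|\to0$ as $t\to\infty$. Hence $\limsup_{t\to\infty}\|x(t+L)\|\le\beta(\|x_0\|,L)$. Let $L\to\infty$. The last claim follows from Theorem~\ref{thm:int}.
\end{proof}

\section{Examples}\label{sec:ex}
\noindent The heat and wave equations in \cite[Section~4]{PGS} have constraint sets with empty interior. They have compact resolvents, so Theorem~\ref{thm:main} applies to them with $\Sigma=\emptyset$. We give two applications that have neither an interior point nor a compact resolvent, and then turn to counterexamples.

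\subsection{Maxwell's equations}
\noindent Let $\Omega\subset\R^3$ be a bounded connected Lipschitz domain, let $\Omega_c\subset\Omega$ have positive measure, and let $0\le c\in L^\infty(\Omega)$, possibly $c=0$. On $X=L^2(\Omega;\R^3)^2$ consider
\[
\dot E=\operatorname{curl}H-j(E)+\mathbf 1_{\Omega_c}u,\qquad \dot H=-\operatorname{curl}E,\qquad j(E)=\frac{cE}{\sqrt{1+|E|^2}},
\]
with a perfectly conducting boundary. Let $F=\{u\in L^2(\Omega_c;\R^3):u\in K\text{ a.e.}\}$, where $K\subset\R^3$ is a compact convex neighbourhood of $0$.

\begin{prop}
Every closed-loop trajectory converges in $X$ to a pair of curl-free fields $(E_\infty,H_\infty)$ with $E_\infty=0$ on $\Omega_c$.
\end{prop}
\begin{proof}
Here $M=A+R$, where $A(E,H)=(-\operatorname{curl}H,\operatorname{curl}E)$ is skew-adjoint with domain $H_0(\operatorname{curl})\times H(\operatorname{curl})$. The map $R(E,H)=(j(E),0)$ is odd, monotone and Lipschitz, and $\|R(v)\|^2\le\|c\|_\infty\ip{R(v)}v$. The kernel of $A$ is infinite-dimensional, but the part of $A$ in $(\ker A)^\perp$ has compact resolvent by the Maxwell compactness theorem \cite{Picard}. So $\sigma(A)$ is countable, and so is $\Sigma$ by Proposition~\ref{prop:crit}(c). Moreover, (QS) holds and $N_F=\{0\}$.

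A hidden equilibrium or oscillation $z$ has constant norm. Thus $\ip{R(z)}z=0$, whence $R(z)=0$ and $\dot z=-Az$. Its electric field vanishes on $\Omega_c$. For an oscillation with amplitude $a=(a_E,a_H)$ we get $Aa=-i\omega a$. Then $\operatorname{div}a_E=0$ and $-\Delta a_E=\omega^2a_E$, so $a_E$ is real analytic in $\Omega$. As it vanishes on a set of positive measure, $a_E=0$, and then $a_H=0$. So there is no hidden oscillation, and Theorem~\ref{thm:main}(b) gives the claim.
\end{proof}

\subsection{The wave equation on the whole space}
\noindent A measurable set $\Omega_c\subset\R^N$ is \emph{thick} if it occupies at least a fixed positive fraction of every cube of some fixed side length. By the Logvinenko--Sereda theorem \cite{Kov}, for each $\rho>0$ there is then $C_\rho$ such that $\|f\|_{L^2(\R^N)}\le C_\rho\|f\|_{L^2(\Omega_c)}$ for all $f\in L^2(\R^N)$ with Fourier support in the ball of radius $\rho$. Consider
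\[
\partial_t^2w=\Delta w+\mathbf 1_{\Omega_c}u,\qquad F=\{u\in L^2(\Omega_c):a\le u\le b\text{ a.e.}\},\qquad a<0<b.
\]
With $\Lambda=(-\Delta)^{1/2}$, the state is $(\Lambda w,\partial_tw)\in L^2(\R^N)^2$. The operator $M=A$ is given by $A(x_1,x_2)=(-\Lambda x_2,\Lambda x_1)$ on $H^1(\R^N)^2$. Its spectrum is the whole imaginary axis, but $\Sigma$ is small.

\begin{prop}
If $\Omega_c$ is thick, then $\Sigma\subset\{0\}$ and $\kappa$ stabilizes, in every dimension $N$.
\end{prop}
\begin{proof}
Along a silent sequence, $x_n$ is bounded in $H^1(\R^N)^2$. So $y_n=B^*x_n$ is bounded in $L^q(\Omega_c)$ for some $q\in(2,\infty)$. Put $\delta=\min\{-a,b\}$. The set $\{|y_n|>\delta\}$ has measure at most $\delta^{-2}\|\kappa(x_n)\|^2\to0$, and $y_n=-\kappa(x_n)$ outside it. By H\"older's inequality, $y_n\to0$ in $L^2$.

Suppose that $0\ne\omega\in\Sigma$. Proposition~\ref{prop:crit}(c) gives unit vectors $e_k=(e_{k,1},e_{k,2})$ with $(A+i\omega)e_k\to0$ and $e_{k,2}\to0$ in $L^2(\Omega_c)$. Let $\Pi$ be the Fourier projection onto the ball of radius $|\omega|+1$. It commutes with $A$, and $\|(I-\Pi)e_k\|\le\|(A+i\omega)e_k\|\to0$. The Logvinenko--Sereda theorem now yields $\Pi e_{k,2}\to0$. From $-\Lambda\Pi e_{k,2}+i\omega\Pi e_{k,1}\to0$ we get $\Pi e_{k,1}\to0$. Thus $e_k\to0$, a contradiction.

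Finally, (QS) holds and $A$ has no eigenvalues, so Theorem~\ref{thm:main}(c) applies.
\end{proof}

\subsection{Sharpness of the assumptions}
\noindent The alternative (PS) or (QS) cannot be omitted, even for an integrator. The mechanism is a slow escape through infinitely many directions, as in Baillon's gradient flow that converges weakly but not strongly \cite{Ba78}.

\begin{prop}\label{prop:integ}
Let $X=U=L^2(\R)$, $M=0$ and $B=I$. There is a bounded closed convex set $F\ni0$ with $N_F=\{0\}$ for which $\kappa$ does not stabilize. Here $\Sigma\subset\{0\}$ and the Hautus test is passed.
\end{prop}
\begin{proof}
Let $\phi(s)=\sqrt{3/2}\,(1-|s|)_+$, so that $\|\phi\|=1$, $\|\phi'\|^2=3$ and $\|\phi\|_{L^1}\le3$. The curve $e(\tau)=\phi(\cdot-\tau)$ is $C^1$ in $X$. The function $k(h)=\ip{e(h)}{e(0)}$ is a convolution of even unimodal functions, so it is even and nonincreasing on $[0,\infty)$. Also $|k'(h)|=|\ip{\phi'}{\phi(\cdot+h)-\phi}|\le3|h|$. Put $w(\tau)=\exp(-\tau^3)$, and let $F$ be the closed convex hull of
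\[
F_1=\{w(\tau)e'(\tau):\tau\ge1\}\quad\text{and}\quad F_2=\{f:|f(s)|\le w(|s|+2)\text{ a.e.}\}.
\]
Since $F\supset F_2$, we have $N_F=\{0\}$. The Hautus test follows, and $\Sigma\subset\{0\}$ by Proposition~\ref{prop:crit}(c).

We claim that
\begin{equation}\label{eq:supp}
\ip f{-e(\tau)}\le w(\tau)/\tau^2\qquad\text{for }f\in F,\ \tau\ge1.
\end{equation}
For $f=w(\tau+h)e'(\tau+h)\in F_1$, the left-hand side is $w(\tau+h)k'(-h)$. This is nonpositive if $h\le0$, and at most $3h\exp(-3\tau^2h)w(\tau)\le w(\tau)/\tau^2$ if $h>0$. For $f\in F_2$ it is at most $3w(\tau+1)\le3\exp(-3\tau^2)w(\tau)\le w(\tau)/\tau^2$. This proves \eqref{eq:supp}.

Let $\dot\tau=w(\tau)$ with $\tau(0)=10$, and put $z(t)=e(\tau(t))$. Then $\|z\|=1$, $\ip{\dot z}z=0$ and $\dot z\in F$. Let $\dot x=u=P_F(-x)$ with $x(0)=z(0)$. By \eqref{eq:near} and \eqref{eq:supp},
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x-z\|^2=\ip u{-z}+\ip{\dot z}{-x}-\ip u{-x}\le\frac{w(\tau)}{\tau^2}+\tfrac32w(\tau)^2.
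\]
Hence $\frac12\|x(t)-z(t)\|^2\le\int_{10}^\infty(\tau^{-2}+\frac32w(\tau))\dd\tau<\frac18$, and $\|x(t)\|>\frac12$ for all $t$.
\end{proof}

Since $y=x$, this closed loop has the VOVS property. So the interior condition in \cite[Theorem~3.7]{PGS} cannot simply be replaced by $N_F=\{0\}$. We also obtain that our restriction on the frequencies is optimal.

\begin{cor}
Let $Z=-Z$ be a closed subset of $\R$. The Hautus test implies stabilization for all systems with $\Sigma\subset Z$ if and only if $Z$ is at most countable and $0\notin Z$.
\end{cor}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:crit}(a). If $0\in Z$, use Proposition~\ref{prop:integ}. If $Z$ is uncountable, it carries a compactly supported nonatomic probability measure $\nu$. On $X=L^2(\nu;\R^2)$, take $B=0$ and $(Mx)(\omega)=\omega Jx(\omega)$, where $J$ is the rotation by $\pi/2$. Then $\Sigma\subset Z$ by Proposition~\ref{prop:crit}(c), and $M$ has no eigenvalues. Yet all trajectories have constant norm.
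\end{proof}

\subsection{A stable system that the feedback destabilizes}\label{ss:zeno}
\noindent Let $X=L^2(0,\infty;\R^2)$, $U=L^2(0,\infty)$ and $Bu=(0,u)$. On $\{x\in H^1(0,\infty;\R^2):x(0)=0\}$ define
\[
(Mx)(s)=x'(s)+\frac{1}{1+s}\,Qx(s),\qquad Q=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.
\]
This operator is maximal monotone because $Q+Q^\top\ge0$.

\begin{prop}
All free solutions tend to $0$, so the open loop has the VOVS property. For every closed convex $F$ with $0\in\operatorname{int}F$, the closed loop does not have this property, and $\kappa$ does not stabilize.
\end{prop}
\begin{proof}
Integrating along characteristics, a free solution satisfies
\[
\|x(t)\|^2=\int_0^\infty\Bigl|\exp\Bigl(-Q\log\frac{1+s+t}{1+s}\Bigr)x_0(s)\Bigr|^2\dd s .
\]
The eigenvalues of $Q$ have real part $\frac12$, so this tends to $0$ by dominated convergence.

Now take $0\ne\phi\in C_c^\infty(0,\infty)$, extended by zero. The function $z(t,s)=(\phi(s-t),0)$ solves \eqref{eq:ol} with input $v(t,s)=-\phi(s-t)/(1+s)$. Its norm is constant, its output is zero, and $\|v(t)\|\le\|\phi\|/(1+t)$. So the open loop is not $L^2$-detectable, and Theorem~\ref{thm:int} gives the claim.
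\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AB} W.~Arendt and C.~J.~K. Batty. Tauberian theorems and stability of one-parameter semigroups. \emph{Trans. Amer. Math. Soc.} 306 (1988).
\bibitem{ABHN} W.~Arendt, C.~J.~K. Batty, M.~Hieber and F.~Neubrander. \emph{Vector-valued Laplace Transforms and Cauchy Problems}. 2nd ed., Birkh\"auser, 2011.
\bibitem{Ba76} J.-B. Baillon. Quelques propri\'et\'es de convergence asymptotique pour les semi-groupes de contractions impaires. \emph{C. R. Acad. Sci. Paris S\'er. A-B} 283 (1976).
\bibitem{Ba78} J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$. \emph{J. Funct. Anal.} 28 (1978).
\bibitem{BV} C.~J.~K. Batty and V\~u Qu\^oc Ph\'ong. Stability of individual elements under one-parameter semigroups. \emph{Trans. Amer. Math. Soc.} 322 (1990).
\bibitem{Brammer} R.~F. Brammer. Controllability in linear autonomous systems with positive controllers. \emph{SIAM J. Control} 10 (1972).
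\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Bruck} R.~E. Bruck. On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak $\omega$-limit set. \emph{Israel J. Math.} 29 (1978).
\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter. $\eps$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.
\bibitem{CZ} R.~Curtain and H.~Zwart. Stabilization of collocated systems by nonlinear boundary control. \emph{Systems Control Lett.} 96 (2016).
\bibitem{DS} C.~M. Dafermos and M.~Slemrod. Asymptotic behavior of nonlinear contraction semigroups. \emph{J. Funct. Anal.} 13 (1973).
\bibitem{FMV} M.~Furi, M.~Martelli and A.~Vignoli. Contributions to the spectral theory for nonlinear operators in Banach spaces. \emph{Ann. Mat. Pura Appl.} 118 (1978).
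\bibitem{Gr} G.~Gripenberg. On the asymptotic behaviour of nonlinear contraction semigroups. \emph{Math. Scand.} 44 (1979).
\bibitem{HP} A.~Hastir and L.~Paunonen. Well-posedness and stability of infinite-dimensional systems under monotone feedback. arXiv:2503.16092, 2025.
\bibitem{Katz} Y.~Katznelson. \emph{An Introduction to Harmonic Analysis}. 3rd ed., Cambridge University Press, 2004.
\bibitem{Kov} O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.} 129 (2001).
\bibitem{LS} I.~Lasiecka and T.~I. Seidman. Strong stability of elastic control systems with dissipative saturating feedback. \emph{Systems Control Lett.} 48 (2003).
\bibitem{LV} Yu.~I. Lyubich and V\~u Qu\^oc Ph\'ong. Asymptotic stability of linear differential equations in Banach spaces. \emph{Studia Math.} 88 (1988).
\bibitem{Marx} S.~Marx. Semi-uniform stability estimates for impedance passive systems with saturated feedback. arXiv:2607.01861, 2026.
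\bibitem{MCP} S.~Marx, Y.~Chitour and C.~Prieur. Stability analysis of dissipative systems subject to nonlinear damping via Lyapunov techniques. arXiv:1808.05370, 2018.
\bibitem{Pazy} A.~Pazy. Strong convergence of semigroups of nonlinear contractions in Hilbert space. \emph{J. Analyse Math.} 34 (1978).
\bibitem{Picard} R.~Picard. An elementary proof for a compact imbedding result in generalized electromagnetic theory. \emph{Math. Z.} 187 (1984).
\bibitem{PGS} T.~Preuster, H.~Gernandt and M.~Schaller. Stabilization of monotone control systems with input constraints. arXiv:2603.07763, 2026.
\bibitem{RS} W.~M. Ruess and W.~H. Summers. Weak almost periodicity and the strong ergodic limit theorem for contraction semigroups. \emph{Israel J. Math.} 64 (1988).
\bibitem{Sl} M.~Slemrod. Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control. \emph{Math. Control Signals Systems} 2 (1989).
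\end{thebibliography}

\end{document}
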